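# Superexponential error decay in quantum channel discrimination and quantum communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stein's lemma, the optimal Type-II error either decays at a finite exponential rate or eventually vanishes. The same holds for quantum channels when a reference system is available. This work shows that the alternative fails for parallel discrimination without a reference system. For every function $f$, we construct a pair of four-qubit channels whose unstabilized relative entropy on $n$ uses is finite and at least $f(n)$, for every $n$. The extreme non-additivity found by Fang, Gour and Wang therefore obeys no growth bound, even in fixed dimension. We also give an explicit pair with rational Choi matrices whose Type-II error decays at least doubly exponentially and never vanishes. Finally, we construct finite-dimensional channels that cannot send one classical bit without error, however often they are used, but that send qubits at a positive rate with doubly exponentially small error. With a channel that depends on the target, any prescribed decay is attained at this rate for all large $n$.

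## 1 Introduction

Asymmetric hypothesis testing asks how small the Type-II error can be when the Type-I error is bounded by a constant $\varepsilon\in(0,1)$. For $n$ copies of two states $\rho$ and $\sigma$, the quantum Stein's lemma [2, 3] leaves two possibilities. If $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, the error decays with the finite exponent $D(\rho\|\sigma)$. Otherwise it is zero for all large $n$.

Two channels $\mathcal N,\mathcal M$ behave in the same way if the tester has a quantum memory, that is, a reference system. If the Choi matrix of $\mathcal N$ is supported within that of $\mathcal M$, then $c\mathcal M-\mathcal N$ is completely positive for some $c$, and

$$D(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})\le n\log c. \tag{1}$$

Otherwise $D(\mathcal N\|\mathcal M)=\infty$. The Stein exponent is the regularized channel relative entropy [4], and its strong converse was recently proved in [5, 6, 7].

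Fang, Gour and Wang [1] developed the corresponding theory without quantum memory. Its basic quantity is the *unstabilized* divergence

$$d(\mathcal N\|\mathcal M)=\sup_\rho D(\mathcal N(\rho)\|\mathcal M(\rho)).$$

They proved that its regularization $d^{\rm reg}$ is the vanishing-error Stein exponent of coherent (parallel) strategies [1, Proposition 16]. Using results on quantum capacity [8], they also showed that $d$ is *extremely non-additive*: no fixed number of uses attains $d^{\rm reg}$ for all pairs [1, Theorem 35].

How large can this non-additivity be? The examples in [1] satisfy (1). So do those obtained from minimum output entropies [9, 10], and the pairs whose finite stabilized regularization is attained at no block length [11]. In all these cases, entangled inputs change the slope of a linearly growing sequence. We show that they can change its order of growth arbitrarily, while every term stays finite. Our contributions are as follows.

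- In Section 3, we construct, for every $f:\mathbb N\to\mathbb R$, a four-qubit channel $\mathcal M$ with
$$f(n)\le d(\mathcal I^{\otimes n}\|\mathcal M^{\otimes n})<\infty\qquad\text{for all }n\ge1,$$
where $\mathcal I$ is the identity channel. The lower bound comes from a test with zero Type-I error. For a related pair, the divergence also stays arbitrarily small for any prescribed number of uses before it eventually exceeds $f$.

- In Section 4, we show that superlinear growth does not require specially chosen real numbers. An explicit pair with rational Choi matrices satisfies
$$4n(2^{n-1}-1)\le d(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})\le 2^{2^{O(n)}}.$$
The upper bound holds whenever $\mathcal M$ has a rational Choi matrix and all outputs of its tensor powers are invertible.

- In Section 5, we construct a continuous one-parameter family of channels, each of which transmits qubits at a fixed rate $R>0$ with error at most $2^{-2^{Rn}}$ for large $n$. All but countably many of them have zero zero-error classical capacity. Thus the error exponent of a quantum channel can be infinite at rates strictly above its zero-error capacity.

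The closest result on superexponential decay is due to Vence-Nogueira [12] and concerns symmetric discrimination with memory. For pairs that no adaptive strategy distinguishes perfectly, the adaptive error can decay doubly exponentially but no faster, and the parallel error is at least $2^{-O(n\log n)}$. Our strategies are parallel, use no memory and can decay at any speed. The obstruction to zero error is also different, since for our discrimination examples it disappears when a reference system is supplied.

Several of our tools come from work on exact orthogonality. Transitive operator spaces were studied in [13]. Maximally entangled inputs were used to pair orthogonal operator spaces in [14, 15, 16], and Cubitt, Chen and Harrow [15] controlled all tensor powers by algebraic genericity. Shirokov [17] accumulated a phase over many uses to obtain zero-error quantum codes of unbounded minimal length. Those works ask whether an error can vanish. Here we ask how fast it can decay when it cannot.

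## 2 Preliminaries

This section fixes notation and collects the tools that keep our divergences finite.

### 2.1 Notation

All Hilbert spaces are finite-dimensional and logarithms are to base two. We write $\mathfrak L(A)$ for the operators on $A$, and $\|\cdot\|$ for the Euclidean or operator norm. For a unit vector $|\psi\rangle$ we put $\psi=|\psi\rangle\langle\psi|$.

### 2.2 Quantum channel divergences

Besides the Umegaki relative entropy $D$, we use

$$D_{\max}(\rho\|\sigma)=\log\inf\{c:\rho\le c\sigma\},$$
$$D_H^\varepsilon(\rho\|\sigma)=-\log\min\{\operatorname{Tr}\Pi\sigma:0\le\Pi\le I,\ \operatorname{Tr}\Pi\rho\ge1-\varepsilon\}.$$

As in [1], the unstabilized divergences $d$, $d_{\max}$ and $d_H^\varepsilon$ are their suprema over a common channel input with no reference system. The standard inequalities for states give

$$d_H^0\le d\le d_{\max},\qquad d_H^0\le d_H^\varepsilon\le d_{\max}+\log\frac1{1-\varepsilon}. \tag{2}$$

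The Petz divergences of order in $(0,2]$ and the sandwiched divergences of order at least $1/2$ also lie between $d_H^0$ and $d_{\max}$. It therefore suffices to bound $d_H^0$ from below and $d_{\max}$ from above. If $d_{\max}$ is finite, every test with Type-I error below one has positive Type-II error.

For a completely positive map $\mathcal M$, let

$$\lambda_n(\mathcal M)=\min_{\|u\|=\|v\|=1}\langle v|\mathcal M^{\otimes n}(|u\rangle\langle u|)|v\rangle$$

be the least output eigenvalue on $n$ uses. For any two channels with the same input and output spaces,

$$d_{\max}(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})\le-\log\lambda_n(\mathcal M). \tag{3}$$

### 2.3 Transitive operator spaces

**Definition 1 (Transitivity).** A subspace $S\subseteq\mathfrak L(A)$ is *transitive* if for all nonzero $u,v\in A$ there is $K\in S$ with $\langle v|K|u\rangle\ne0$.

If the Kraus operators of $\mathcal M$ span $S$ and $S^{\otimes n}$ is transitive, then $\lambda_n(\mathcal M)>0$ by compactness. The next lemma is the genericity argument of [15].

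**Lemma 2.** *Let $S(t)$ be spanned by finitely many matrices that depend polynomially on $t\in\mathbb C^m$. If $S(t)$ is transitive for some $t$, then there is a nonzero polynomial $p$ such that $S(t)$ is transitive whenever $p(t)\neq0$.*

**Proof.** The equations $v^TK(t)u=0$, with $K(t)$ ranging over the spanning matrices, define a Zariski closed subset of $\mathbb C^m\times\mathbb P(A)\times\mathbb P(A)$. Its projection to $\mathbb C^m$ is the set of non-transitive parameters. This set is Zariski closed by the main theorem of elimination theory, and it is proper by assumption. ∎

On $\mathbb C^k$ with basis $|0\rangle,\dots,|k-1\rangle$, define the Hankel matrices

$$H_s=\sum_{a+b=s}|a\rangle\langle b|,\qquad 0\le s\le 2k-2.$$

Their span is a standard transitive space; see [13, 18]. The following lemma allows perturbations that are large in norm but divisible by a prime. Its use of a valuation follows Monsky [19].

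**Lemma 3.** *Let $p$ be a prime. For each $\mathbf s\in\{0,\dots,2k-2\}^\ell$ and each matrix unit $|a\rangle\langle b|$ on a system $Q$, let $K_{\mathbf s,a,b}$ be a matrix such that every entry of*

$$K_{\mathbf s,a,b}-H_{s_1}\otimes\cdots\otimes H_{s_\ell}\otimes|a\rangle\langle b|$$

*has the form $p(x+iy)/q$ with integers $x,y,q$ and $p\nmid q$. Then every tensor power of $\operatorname{span}\{K_{\mathbf s,a,b}\}$ is transitive.*

**Proof.** After reordering factors, the tensor powers satisfy the same hypothesis, so it suffices to treat the first power. Extend the $p$-adic absolute value to a non-Archimedean absolute value on $\mathbb C$, and let $\mathbb F$ be its residue field.

Suppose that $u,v\ne0$ satisfy $v^TK_{\mathbf s,a,b}u=0$ for all indices. Rescale each vector so that the largest absolute value of its coordinates is one. Reduction to $\mathbb F$ gives nonzero vectors $\tilde u,\tilde v$ with

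$$\tilde v^T\big(H_{s_1}\otimes\cdots\otimes H_{s_\ell}\otimes|a\rangle\langle b|\big)\tilde u=0.$$

Identify $|j_1,\dots,j_\ell\rangle$ with the monomial $x_1^{j_1}\cdots x_\ell^{j_\ell}$. Then $\tilde u$ and $\tilde v$ become tuples of polynomials indexed by the basis of $Q$. The left side above is the coefficient of $x_1^{s_1}\cdots x_\ell^{s_\ell}$ in $\tilde v_a\tilde u_b$. Hence $\tilde v_a\tilde u_b=0$ for all $a,b$. This is impossible because $\mathbb F[x_1,\dots,x_\ell]$ has no zero divisors. ∎

### 2.4 An approximation lemma

We will need parameters that avoid countably many algebraic curves but are very close to a degenerate value at *every* block length. Two parameters can do this by taking turns, as in Khintchine's construction of singular vectors [20].

**Lemma 4.** *Let $J$ be an open real interval or the complex unit circle, and let $e_n:J\to[0,\infty)$ be continuous. Suppose that each $a$ in a dense set $J_0\subseteq J$ has an integer $n(a)$ with $e_n(a)=0$ for all $n\ge n(a)$. Let $p_1,p_2,\dots$ be nonzero polynomials in two variables, let $\delta_n>0$, and fix $a_0\in J_0$. Then there is a point $(t_1,t_2)\in J^2$ at which no $p_j$ vanishes and*

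$$\min\{e_n(t_1),e_n(t_2)\}\le\delta_n\qquad\text{for all }n\ge n(a_0).$$

**Proof.** Denote the minimum by $E_n(t_1,t_2)$. Call the sets $\{a\}\times J$ and $J\times\{a\}$ with $a\in J_0$ *lines*. We construct open sets $U_j\subseteq J^2$, lines $\ell_j$ meeting $U_j$, and increasing integers $n_j$ such that $E_n=0$ on $\ell_j$ for $n\ge n_j$. Start with $U_0=J^2$, $\ell_0=\{a_0\}\times J$ and $n_0=n(a_0)$.

Infinitely many lines perpendicular to $\ell_j$ cross it inside $U_j$, and $p_{j+1}$ vanishes identically on only finitely many of them. Let $\ell_{j+1}$ be one of the others. Choose $n_{j+1}>n_j$ so that $E_n=0$ on $\ell_{j+1}$ for $n\ge n_{j+1}$.

At the crossing point, $E_n=0$ for all $n\ge n_j$. Moreover, $p_{j+1}$ has finitely many zeros on $\ell_{j+1}$. So a nearby point of $\ell_{j+1}\cap U_j$ satisfies

$$p_{j+1}\ne0,\qquad E_n<\delta_n\quad\text{for }n_j\le n<n_{j+1}.$$

Let $U_{j+1}$ be a neighbourhood of this point on which these conditions hold and whose closure is a compact subset of $U_j$. The intersection of all the $U_j$ is nonempty, and each of its points has the required properties. ∎

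## 3 Growth of the unstabilized channel divergence

In this section we show that finiteness at every block length places no limit on growth. We first construct a family in which zero error occurs for a dense set of parameters but is impossible for generic ones.

### 3.1 A family of two-qubit channels

Index the basis of $\mathbb C^4$ by $\mathbb Z_4$. For $z\in\mathbb C$ and $j\in\mathbb Z_4$, put

$$K_j=\tfrac12\big(z|j\rangle\langle j|+|j-1\rangle\langle j+1|\big),\qquad L_j=\tfrac12\big(z|j\rangle\langle j+1|+|j+1\rangle\langle j|\big). \tag{4}$$

Let $S(z)$ be the span of these eight matrices. If $|z|=1$, then $\sum_jK_j^\dagger K_j=\sum_jL_j^\dagger L_j=I/2$. They are then the Kraus operators of a channel, which we call $\mathcal M_z$.

Each of the sixteen matrix positions occurs in exactly one operator in (4). Thus (4) divides the positions into eight pairs.

**Lemma 5.** *Let $|z|=1$ and $|\psi_n\rangle=\frac12\sum_j|j\rangle^{\otimes n}$. Then*

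$$\langle\psi_n|\mathcal M_z^{\otimes n}(\psi_n)|\psi_n\rangle=2^{-2n-1}|1+z^n|^2.$$

**Proof.** For Kraus operators $X_1,\dots,X_n$ from (4),

$$\langle\psi_n|X_1\otimes\cdots\otimes X_n|\psi_n\rangle=\tfrac14\sum_{a,b}\prod_{j=1}^n\langle a|X_j|b\rangle.$$

Distinct operators occupy disjoint positions, so this vanishes unless all the $X_j$ coincide. In each of the eight remaining cases it equals $2^{-n-2}(1+z^n)$. Summing the squared moduli gives the result. ∎

**Lemma 6.** *The space $S(z)^{\otimes n}$ is transitive for $z=2n$.*

**Proof.** Call a position $(a,b)$ *heavy* if $b-a\in\{0,1\}$. These are the positions that carry the factor $z$. If $(a,b)$ and $(a',b')$ are paired, then exactly one of them is heavy, while both crossed positions $(a,b')$ and $(a',b)$ are heavy. Indeed, the crossed positions are $(j,j+1),(j-1,j)$ for $K_j$, and $(j,j),(j+1,j+1)$ for $L_j$.

For $x,y\in\mathbb Z_4^n$, let $\omega(x,y)$ count the heavy positions among $(x_1,y_1),\dots,(x_n,y_n)$. Given nonzero vectors $u,v$, choose $(x,y)$ that maximizes

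$$m(x,y)=|v_x|\,|u_y|\,z^{\omega(x,y)},$$

and call the maximum $m_*>0$. For $F\subseteq\{1,\dots,n\}$, obtain $(x^F,y^F)$ by replacing $(x_j,y_j)$ with its partner for each $j\in F$. The property of crossed positions gives

$$z^{|F|}\,m(x,y)\,m(x^F,y^F)=m(x,y^F)\,m(x^F,y)\le m_*^2.$$

Hence $m(x^F,y^F)\le z^{-|F|}m_*$.

Let $X$ be the tensor product of operators from (4) that occupies the position $(x,y)$. Then $2^n\langle v|X|u\rangle$ is a sum over $F$ of terms of modulus $m(x^F,y^F)$. The term $F=\emptyset$ has modulus $m_*$. The other moduli sum to at most

$$m_*\big((1+1/z)^n-1\big)\le m_*(\sqrt e-1)<m_*.$$

Thus $\langle v|X|u\rangle\ne0$. ∎

### 3.2 Arbitrarily fast growth

**Theorem 7 (No growth bound).** *For every $f:\mathbb N\to\mathbb R$ there are $z_1,z_2$ on the unit circle such that the four-qubit channel $\mathcal M=\mathcal M_{z_1}\otimes\mathcal M_{z_2}$ satisfies $\lambda_n(\mathcal M)>0$ and*

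$$f(n)\le d_H^0(\mathcal I^{\otimes n}\|\mathcal M^{\otimes n})\le d_{\max}(\mathcal I^{\otimes n}\|\mathcal M^{\otimes n})<\infty\qquad\text{for all }n\ge1.$$

**Proof.** On the unit circle, define the continuous functions

$$e_n(z)=\min_\psi\langle\psi|\mathcal M_z^{\otimes n}(\psi)|\psi\rangle.$$

If $z^m=-1$, then $e_m(z)=0$ by Lemma 5. Appending arbitrary pure inputs gives $e_n(z)=0$ for all $n\ge m$. Such $z$ are dense, and $z=-1$ has $m=1$.

By Lemma 6, the space $(S(z_1)\otimes S(z_2))^{\otimes n}$ is transitive at $z_1=z_2=4n$. By Lemma 2, it is transitive outside the zero set of a nonzero polynomial $p_n$.

Apply Lemma 4 with $a_0=-1$ and $\delta_n=2^{-f(n)}$. At the resulting point $(z_1,z_2)$ we have $\lambda_n(\mathcal M)>0$ for all $n$, so (3) gives finiteness. The tensor product $\psi$ of the minimizers for $e_n(z_1)$ and $e_n(z_2)$ satisfies

$$\langle\psi|\mathcal M^{\otimes n}(\psi)|\psi\rangle=e_n(z_1)\,e_n(z_2)\le2^{-f(n)}. \tag{5}$$

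Using $\psi$ as both input and test gives zero Type-I error and proves the lower bound. ∎

The growth can also be hidden for as long as one wishes. This strengthens [1, Theorem 35].

**Corollary 8.** *For every $f:\mathbb N\to\mathbb R$, $m\in\mathbb N$ and $\delta>0$, there are four-qubit channels $\mathcal N,\mathcal M$ such that $d(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})$ is finite for all $n$, at most $\delta$ for $n\le m$, and at least $f(n)$ for all large $n$.*

**Proof.** Take $\mathcal M$ from Theorem 7 for the function $n^n(|f(n)|+1)$, and put $\mathcal N=(1-q)\mathcal M+q\mathcal I$ with $0<q<1$. The channel $\mathcal N^{\otimes n}$ is a mixture that gives weight at least $1-nq$ to $\mathcal M^{\otimes n}$. Convexity and (3) yield

$$d(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})\le-nq\log\lambda_n(\mathcal M).$$

This is finite, and it is at most $\delta$ for all $n\le m$ if $q$ is small enough.

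Under $\mathcal N$, the test in (5) accepts with probability at least $q^n$. Data processing therefore gives

$$d(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})\ge(qn)^n(|f(n)|+1)-1,$$

which is at least $f(n)$ for $n\ge1/q$. ∎

**Remark 1.** When $f(n)/n\to\infty$, the pair in Theorem 7 separates three classes of strategies. Product strategies without memory have the finite Stein exponent $d(\mathcal I\|\mathcal M)$, by [1, Theorem 25]. Coherent strategies without memory have infinite exponent, although their optimal Type-II error never vanishes. With memory, (1) forces $D(\mathcal I\|\mathcal M)=\infty$, so for fixed $\varepsilon\in(0,1)$ the optimal Type-II error is eventually zero.

## 4 Quantum channel discrimination with rational channels

The parameters in Theorem 7 are defined by a limiting process. We now give a different mechanism that works with integer matrices. Maximally entangled inputs connect the channel uses into a tensor network, and the network runs a binary counter.

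### 4.1 Networks of channel uses

Fix $r\ge1$ and put $k=4r+1$. A *leg* is a copy of $\mathbb C^k$, declared either outgoing $(+)$ or incoming $(-)$. Let $h_s=\operatorname{Tr}H_s^2\le k$.

Since $r(2k-1)\le\binom k2$, we can choose distinct matrices $T_{c,s}$ of the form $|a\rangle\langle b|-|b\rangle\langle a|$ with $a<b$, for $1\le c\le r$ and $0\le s\le2k-2$. We assign them in lexicographic order. Define the Hermitian matrices

$$H^\pm_{0,s}=H_s,\qquad H^+_{c,s}=ih_sT_{c,s},\qquad H^-_{c,s}=-\tfrac i2T_{c,s}\qquad(1\le c\le r).$$

We call $c\in\{0,\dots,r\}$ the *label*. The vector $|\Phi\rangle=k^{-1/2}\sum_a|aa\rangle$ satisfies $\langle\Phi|X\otimes Y|\Phi\rangle=\operatorname{Tr}[XY^T]/k$. Symmetric and antisymmetric matrices are orthogonal, so

$$\langle\Phi|H^+_{c,s}\otimes H^-_{c',s'}|\Phi\rangle=\delta_{cc'}\,\delta_{ss'}\,h_s/k. \tag{6}$$

**Definition 9 (Gates and networks).** A *gate* consists of $\ell$ legs, a data system $Q$ that may be trivial, and linear maps $\tau_{\mathbf c}$ on $\mathfrak L(Q)$ indexed by $\mathbf c\in\{1,\dots,r\}^\ell$. Its *operators* are

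$$G(\mathbf s,Z)=H_{s_1}\otimes\cdots\otimes H_{s_\ell}\otimes Z+\sum_{\mathbf c}H^\pm_{c_1,s_1}\otimes\cdots\otimes H^\pm_{c_\ell,s_\ell}\otimes\tau_{\mathbf c}(Z),\tag{7}$$

where $Z\in\mathfrak L(Q)$ and each sign is that of the corresponding leg. A *network* is a finite set of gates together with a perfect matching of outgoing legs to incoming legs. The matched pairs are called *wires*. We write $|\Omega\rangle$ for the product of one copy of $|\Phi\rangle$ on each wire.

**Lemma 10.** *For a connected network with gates indexed by $j$,*

$$\langle\Omega|\bigotimes_jG_j(\mathbf s_j,Z_j)|\Omega\rangle=\kappa\Big[\bigotimes_jZ_j+\sum_{\mathbf c}\bigotimes_j\tau^{(j)}_{\mathbf c_j}(Z_j)\Big],$$

*where $\kappa\in[0,1]$ depends only on the indices $\mathbf s_j$. The sum runs over all labellings $\mathbf c$ of the wires by $\{1,\dots,r\}$, and $\mathbf c_j$ lists the labels at gate $j$.*

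**Proof.** Expand (7) and apply (6) to each wire. A term survives only if the two labels on every wire agree. Its coefficient is then the product $\kappa$ of the numbers $\delta_{ss'}h_s/k$ over the wires, which does not depend on the labels. The labels at any one gate are either all zero or all nonzero. By connectedness, the same holds for the whole network. ∎

To define the counter, take $\mathbb C^3$ with basis $|0\rangle,|1\rangle,|\#\rangle$ and put

$$W_{00}=|0\rangle\langle0|+|1\rangle\langle1|,\quad W_{01}=|\#\rangle\langle\#|,\quad W_{10}=|1\rangle\langle0|,\quad W_{11}=|0\rangle\langle1|,$$

$$\Sigma_m=\sum_{c_1,\dots,c_m\in\{0,1\}}W_{c_1c_2}\otimes W_{c_2c_3}\otimes\cdots\otimes W_{c_mc_1}.$$

This operator contains a nilpotent Jordan block of size $2^{m-1}$. We use the familiar approximate eigenvectors of such a block [21].

**Lemma 11.** *For every nonzero $\mu\in\mathbb C$ there is a unit vector $u$ with $\|(\Sigma_m-\mu)u\|\le|\mu|^{N}$, where $N=2^{m-1}$.*

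**Proof.** For $0\le x<N$, let $|\underline x\rangle$ be $|\#\rangle$ followed by the $m-1$ binary digits of $x$, least significant first. On this vector, the first factor forces $c_1=0$ and $c_2=1$. The other factors add one to $x$, with the $c_j$ as carries, and the final carry must be zero. Hence

$$\Sigma_m|\underline x\rangle=|\underline{x+1}\rangle\quad(x<N-1),\qquad\Sigma_m|\underline{N-1}\rangle=0.$$

The vector $\tilde u=\sum_x\mu^{-x}|\underline x\rangle$ satisfies $(\Sigma_m-\mu)\tilde u=-\mu|\underline0\rangle$ and $\|\tilde u\|\ge|\mu|^{1-N}$. Take $u=\tilde u/\|\tilde u\|$. ∎

### 4.2 An upper bound

We first record a limit on the growth that rational entries allow.

**Proposition 12.** *Let $\mathcal M$ be a completely positive map from $A$ to $B$ whose Choi matrix has entries in $\mathbb Q(i)$. If $\lambda_n(\mathcal M)>0$ for all $n$, then $-\log\lambda_n(\mathcal M)\le2^{2^{O(n)}}$, with a constant depending on $\mathcal M$.*

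**Proof.** We use the following case of a theorem of Jeronimo, Perrucci and Tsigaridas [22, Theorem 1]. Let a compact connected subset of $\mathbb R^\nu$, $\nu\ge2$, be the common zero set of two integer polynomials, and let $\varphi$ be a third. Suppose that all three have degree at most four and coefficients of modulus at most $H$, where $H\ge2\nu+4$. If the minimum of $\varphi$ on the set is positive, then it is at least

$$\big(2^{4-\nu/2}\,H\,4^\nu\big)^{-\nu8^\nu}.$$

Let $q$ be a common denominator of the Choi matrix. The function $\varphi=q^n\langle v|\mathcal M^{\otimes n}(|u\rangle\langle u|)|v\rangle$ is an integer quartic in the $\nu=2|A|^n+2|B|^n$ real coordinates of $u$ and $v$. Its coefficients have modulus at most $2^{O(n)}$. Its minimum on the product of the two unit spheres is $q^n\lambda_n(\mathcal M)$. Hence $-\log\lambda_n(\mathcal M)\le O((n+\nu)\nu8^\nu)$. ∎

### 4.3 An explicit pair

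Take $r=2$, so that $k=9$. Consider the gate with one incoming leg, one outgoing leg, data system $\mathbb C^3$, and

$$\tau_{c+1,c'+1}(Z)=4ZW_{cc'},\qquad c,c'\in\{0,1\}.$$

Its operators act on $A=\mathbb C^{243}$ and are

$$G(s,s',Z)=H_s\otimes H_{s'}\otimes Z+2h_{s'}\sum_{c,c'\in\{0,1\}}T_{c+1,s}\otimes T_{c'+1,s'}\otimes ZW_{cc'}. \tag{8}$$

Letting $Z$ range over the matrix units gives $17^2\cdot9=2601$ nonzero integer matrices $G_a$. Put $\gamma=1/\sum_a\operatorname{Tr}G_a^\dagger G_a$, so that $\gamma\le1/2601$. The map $\mathcal M_0(\rho)=\gamma\sum_aG_a\rho G_a^\dagger$ is completely positive and trace non-increasing. Define channels from $A$ to $A\oplus\mathbb C|{\perp}\rangle$ by

$$\mathcal N(\rho)=\rho,\qquad\mathcal M(\rho)=\mathcal M_0(\rho)+\operatorname{Tr}[\rho-\mathcal M_0(\rho)]\,|{\perp}\rangle\langle{\perp}|. \tag{9}$$

Both have rational Choi matrices.

**Theorem 13 (Explicit exponential growth).** *The channels in (9) satisfy, for all $n\ge1$,*

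$$4n(2^{n-1}-1)\le d_H^0(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})\le d_{\max}(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})\le2^{2^{O(n)}}.$$

**Proof.** The second term in (8) has even entries. Lemma 3 with $p=2$ gives $\lambda_n(\mathcal M_0)>0$ for all $n$. Every input state satisfies

$$\mathcal M^{\otimes n}(\rho)\ge\mathcal M_0^{\otimes n}(\rho)\ge\lambda_n(\mathcal M_0)\,I_{A^n}\ge\lambda_n(\mathcal M_0)\,\mathcal N^{\otimes n}(\rho),$$

so the upper bound follows from Proposition 12.

For the lower bound, connect the $n$ gates in a ring. With $Z=Z_1\otimes\cdots\otimes Z_n$, Lemma 10 gives

$$\langle\Omega|G_{a_1}\otimes\cdots\otimes G_{a_n}|\Omega\rangle=\kappa Z(I+4^n\Sigma_n).$$

Put $N=2^{n-1}$. Lemma 11 with $\mu=-4^{-n}$ provides a unit vector $u$ with $\|(I+4^n\Sigma_n)u\|\le4^{-n(N-1)}$. Use $|\psi\rangle=|\Omega\rangle\otimes|u\rangle$ as both input and test. The Type-I error is zero. Since $\|Z\|\le1$, the Type-II error is

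$$\gamma^n\sum_{a_1,\dots,a_n}\big|\langle\psi|G_{a_1}\otimes\cdots\otimes G_{a_n}|\psi\rangle\big|^2\le(2601\gamma)^n\,16^{-n(N-1)}\le2^{-4n(N-1)}.$$

This proves the lower bound. ∎

## 5 Quantum communication above the zero-error capacity

In this section we use the same networks to build quantum codes. We consider unassisted entanglement transmission as in [1, Section 5]. Let $\varepsilon_n(\mathcal E,R)$ be one minus the best entanglement fidelity with which $\lceil Rn\rceil$ qubits can be sent through $\mathcal E^{\otimes n}$. It is continuous in $\mathcal E$, because the encoders and decoders range over compact sets.

Call $\mathcal E$ *totally confusable* if no two outputs of $\mathcal E^{\otimes n}$ are orthogonal, for any $n$. Equivalently, its zero-error classical capacity is zero.

For a totally confusable classical or classical-quantum channel with finite input alphabet, the outputs of any two codewords have fidelity at least $2^{-O(n)}$. The error in sending even one bit is then at least $2^{-O(n)}$. General quantum channels behave differently.

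**Theorem 14.** *There are $R>0$, an open interval $J$, and a continuous family of channels $(\mathcal E_t)_{t\in J}$ between fixed finite-dimensional spaces with the following properties.*

1. *$\mathcal E_t$ is totally confusable for all but countably many $t\in J$. This includes every rational $t\in J$ whose numerator in lowest terms is divisible by $3$.*
2. *For every $t\in J$, we have $\varepsilon_n(\mathcal E_t,R)\le2^{-2^{Rn}}$ for all large $n$.*
3. *For every $t$ in a dense subset of $J$, we have $\varepsilon_n(\mathcal E_t,R)=0$ for all large $n$.*

The proof combines two kinds of protection. An ordinary quantum code handles errors of low weight. For errors of high weight, the two terms in Lemma 10 cancel, exactly or approximately. To make this happen for all high weights at once, a circuit selects a fixed number of the error positions.

### 5.1 Construction of the channels

Take $r=4$, and let the labels $1$ and $2$ represent the bits $0$ and $1$.

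We need a version of the counter that preserves Hermiticity. Let $E_1,\dots,E_4$ be the identity and the three Pauli matrices, each divided by $\sqrt2$. Define

$$\theta_{aa'}(Z)=\sum_{b,c,b',c'\in\{0,1\}}\overline{(E_a)_{bc}}\,(E_{a'})_{b'c'}\,W_{bb'}^\dagger ZW_{cc'}.$$

Since the $E_a$ are Hermitian, $\theta_{aa'}(Z)^\dagger=\theta_{aa'}(Z^\dagger)$. The completeness relation $\sum_a(E_a)_{b'c'}\overline{(E_a)_{bc}}=\delta_{bb'}\delta_{cc'}$ gives

$$\sum_{a_1,\dots,a_m}\theta_{a_1a_2}(Z_1)\otimes\cdots\otimes\theta_{a_ma_1}(Z_m)=\Sigma_m^\dagger(Z_1\otimes\cdots\otimes Z_m)\Sigma_m. \tag{10}$$

We use five types of gates. They depend on a parameter $t$ and on an integer $\Lambda$ that is fixed below. Every map $\tau_{\mathbf c}$ not listed is zero.

- **NAND, COPY and ID** have no data system. They have two, one and one incoming legs, and one, two and one outgoing legs, respectively. We put $\tau_{\mathbf c}=t$ when the labels are bits that obey the truth table of the gate.
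- **MSG** has a data qubit, an outgoing bit $e$ and an incoming bit $b$. For $b\in\{0,1\}$, its nonzero actions on the Pauli basis are
$$\tau_{e=0,b}(I)=tI,\qquad\tau_{e=1,b}(\sigma)=t(-\Lambda)^b\sigma\quad(\sigma\ne I).$$
- **CNT** has data system $\mathbb C^3$ and four legs. One incoming and one outgoing leg must carry the same bit. The other incoming and outgoing legs carry arbitrary labels $a,a'\in\{1,\dots,4\}$. For these labellings, $\tau_{\mathbf c}=t\theta_{aa'}$.

Let $A$ be the tensor product of the five gate spaces. For each data system, fix a basis of Hermitian operators of norm at most one that contains $I$, using the Pauli basis for MSG. Let $X_1(t),\dots,X_M(t)$ be all tensor products of one operator $G(\mathbf s,Z)$ of each type, with $Z$ in these bases. They are polynomial in $t$ and Hermitian for real $t$. Denote their span by $S(t)$.

For each gate type, consider

$$\sum_{\mathbf s}\frac{G(\mathbf s,I)}{(s_1+1)\cdots(s_\ell+1)}=\Big(\sum_s\frac{H_s}{s+1}\Big)^{\otimes\ell}\otimes I+t\,\Xi. \tag{11}$$

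The matrix in parentheses is the Hilbert matrix, which is positive definite. The Hermitian matrix $\Xi$ depends on neither $t$ nor $\Lambda$, because MSG involves $\Lambda$ only on traceless Pauli matrices. So there is $t_0\in(0,1)$, independent of $\Lambda$, such that all five operators (11) are positive definite for $t\in[0,t_0]$. Let $P(t)\in S(t)$ be their tensor product.

We now turn $S(t)$ into a channel in the standard way [15, 16]. Once $\Lambda$ is fixed, choose $\eta>0$ such that the $2M$ operators $(P\pm\eta X_j)/(2M)$ are positive semidefinite for all $t\in[0,t_0]$. Call them $Y_1,\dots,Y_{2M}$. They sum to $P$ and span $S(t)$. Put

$$F_j=P^{-1/2}Y_jP^{-1/2},\qquad\mathcal E_t(\rho)=\sum_{j=1}^{2M}\sqrt{F_j}\,\rho\sqrt{F_j}\otimes|j\rangle\langle j|. \tag{12}$$

This is a channel that depends continuously on $t$. We abbreviate $X_{j_1}\otimes\cdots\otimes X_{j_n}$ by $X_{\mathbf j}$, and similarly for $Y$ and $F$.

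### 5.2 Construction of the codes

The first lemma is a quantitative form of the Knill–Laflamme conditions [23] for the channel (12).

**Lemma 15.** *For each $t\in[0,t_0]$ there is a constant $\Gamma$ with the following property. Let $V:K\to A^{\otimes n}$ be an isometry such that every $V^\dagger X_{\mathbf j}V$ is within $\Delta$ of a multiple of the identity in operator norm. Then $K$ can be sent through $\mathcal E_t^{\otimes n}$ with entanglement fidelity at least $1-\Gamma^n\Delta$.*

**Proof.** Each $Y_j$ is a linear combination of the $X_j$. Hence $B_{\mathbf j}=V^\dagger Y_{\mathbf j}V\ge0$ is within $\Gamma_1^n\Delta$ of a multiple of the identity, for a constant $\Gamma_1$. In particular,

$$\lambda_{\min}(B_{\mathbf j})\ge\|B_{\mathbf j}\|-2\Gamma_1^n\Delta.$$

Put $B=\sum_{\mathbf j}B_{\mathbf j}=V^\dagger P^{\otimes n}V\ge\lambda_{\min}(P)^nI$, and encode with the isometry $U=(P^{1/2})^{\otimes n}VB^{-1/2}$. Polar decomposition gives $\sqrt{F_{\mathbf j}}\,U=U_{\mathbf j}\sqrt{C_{\mathbf j}}$, where $U_{\mathbf j}$ is an isometry and $C_{\mathbf j}=B^{-1/2}B_{\mathbf j}B^{-1/2}$.

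The receiver reads $\mathbf j$ and inverts $U_{\mathbf j}$. The entanglement fidelity is

$$\sum_{\mathbf j}\Big(\frac{\operatorname{Tr}\sqrt{C_{\mathbf j}}}{|K|}\Big)^2\ge\sum_{\mathbf j}\frac{\lambda_{\min}(B_{\mathbf j})}{\|B\|}\ge1-2\Big(\frac{2M\Gamma_1}{\lambda_{\min}(P)}\Big)^n\Delta,$$

where the last step uses $\sum_{\mathbf j}\|B_{\mathbf j}\|\ge\|B\|$. ∎

The second lemma supplies the selection circuit. Its linear size is what makes the rate positive.

**Lemma 16.** *There is an integer $C_0$ such that, for every $w\ge1$, the following map on $\{0,1\}^{10w}$ is computed by an acyclic circuit with at most $C_0w$ NAND and COPY gates: keep the first $w$ ones of the input, or all of them if there are fewer, and set every other bit to zero. The circuit is connected, and every input and gate output is used exactly once.*

**Proof.** Place the inputs at the leaves of a balanced binary tree. Going upwards, compute the number of ones below each vertex. Give the root a quota equal to the smaller of $w$ and its count. Going downwards, a vertex with quota $q$ gives its left child the smaller of $q$ and that child's count, and gives the remainder to its right child. The quotas of the leaves are the required outputs.

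A quota never exceeds the corresponding count. A vertex of height $h$ therefore handles numbers of at most $h+1$ bits and needs $O(h+1)$ gates. There are $O(w2^{-h})$ such vertices, so the total size is $O(w)$.

Express this circuit with NAND gates, delete the gates with no path to an output, and implement fan-out by COPY gates. The size remains $O(w)$. The last output depends on every input, so the circuit is connected. ∎

We now fix the constants. Put $C=C_0+11$, choose an integer $\Lambda\ge16$ with $\Lambda^{-1/(3C)}\le t_0$, and set

$$R=\frac1{2C},\qquad J=\big(\Lambda^{-1/(2C)},\Lambda^{-1/(3C)}\big).$$

For odd $w$, take $10w$ MSG gates. Connect their outgoing legs to the inputs of the circuit in Lemma 16, and return each output to the corresponding MSG gate. Into one wire, insert a chain of further gates of one of two kinds:

- **(a)** $w$ CNT gates, whose remaining legs are connected in a ring;
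- **(b)** any number of ID gates.

Let $g$ be the total number of gates in this connected network. Consider gate operators whose data operators form a Pauli string $\sigma$ of weight $|\sigma|$ on the MSG qubits and a product $Z$ on the CNT systems.

In the sum in Lemma 10, the string $\sigma$ fixes the input bits of the circuit, and hence all other bits. Exactly $\min\{w,|\sigma|\}$ MSG gates receive the factor $-\Lambda$, and every gate contributes a factor $t$. Together with (10), this gives

$$\langle\Omega|\bigotimes_jG_j|\Omega\rangle=\kappa\,\sigma\otimes\Big[Z+t^g(-\Lambda)^{\min\{w,|\sigma|\}}\,\Sigma_w^\dagger Z\Sigma_w\Big]. \tag{13}$$

In case (b), both $Z$ and $\Sigma_w$ are replaced by the scalar $1$.

The quantum Gilbert–Varshamov bound [24] provides, for all large lengths, qubit codes of relative distance at least $1/10$ at any rate below $1-h_2(1/10)-(\log3)/10$. Here $h_2$ is the binary entropy, and this bound exceeds $0.37$. Thus, for large $w$, there is an isometry $V_0$ from $2w$ qubits into $10w$ qubits such that

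$$V_0^\dagger\sigma V_0\text{ is a multiple of the identity whenever }|\sigma|<w. \tag{14}$$

Suppose that $g\le n$ and $\lceil Rn\rceil\le2w$, and restrict $V_0$ to $\lceil Rn\rceil$ qubits. Assign the $g$ gates to distinct channel uses. Define an isometry $V$ into $A^{\otimes n}$ that applies $V_0$ into the MSG qubits and prepares $|\Omega\rangle$ on the legs. It also prepares a unit vector $u$ on the CNT data systems and fixed unit vectors on all unused gate spaces.

In $V^\dagger X_{\mathbf j}V$, the unused spaces contribute a scalar of modulus at most $2^{O(n)}$. If $|\sigma|<w$, then $V^\dagger X_{\mathbf j}V$ is a multiple of the identity by (13) and (14). If $|\sigma|\ge w$, then, since $w$ is odd,

$$\|V^\dagger X_{\mathbf j}V\|\le2^{O(n)}\,\big|\langle u|Z|u\rangle-\xi\,\langle u|\Sigma_w^\dagger Z\Sigma_w|u\rangle\big|,\qquad\xi:=t^g\Lambda^w. \tag{15}$$

In case (b), the last factor is $|1-\xi|$.

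### 5.3 Error bounds

**Proof of Theorem 14.** *Part 1.* For unit vectors $u,v$,

$$\operatorname{Tr}\big[\mathcal E_t^{\otimes n}(|u\rangle\langle u|)\,\mathcal E_t^{\otimes n}(|v\rangle\langle v|)\big]=\sum_{\mathbf j}|\langle v|F_{\mathbf j}|u\rangle|^2. \tag{16}$$

The $F_j$ span $P^{-1/2}S(t)P^{-1/2}$, so this sum is positive whenever $S(t)^{\otimes n}$ is transitive. Positivity extends to mixed inputs by linearity.

The space $S(0)$ is a tensor product of Hankel spaces and full matrix algebras. All its tensor powers are transitive by Lemma 3. By Lemma 2, each $n$ therefore excludes only finitely many $t$.

If we use matrix units as the bases of the data systems, the generators of $S(t)$ are polynomials in $t$ with coefficients in $\mathbb Z[i,1/2]$. The claim about rational $t$ follows from Lemma 3 with $p=3$.

*Part 2.* Let $w$ be the largest odd integer with $w\le n/C$, and use network (a). Then $g\le Cw\le n$, and $2w\ge\lceil Rn\rceil$ for large $n$. Since $\Lambda^{-1/(2C)}<t<1$,

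$$\xi\ge(t^C\Lambda)^w\ge\Lambda^{w/2}\ge4.$$

Take $u$ from Lemma 11 with $\mu=\xi^{-1/2}\le1/2$, and put $N=2^{w-1}$. The vector $u'=\Sigma_wu/\mu$ satisfies $\|u'-u\|\le2^{1-N}$. Since $\|Z\|\le1$, the last factor in (15) is

$$\big|\langle u|Z|u\rangle-\langle u'|Z|u'\rangle\big|\le\|u-u'\|\,(\|u\|+\|u'\|)\le3\cdot2^{1-N}.$$

Lemma 15 gives $\varepsilon_n(\mathcal E_t,R)\le2^{O(n)-N}$. The claim follows because $N\ge2^{2Rn-3}$.

*Part 3.* Let $t=\Lambda^{-a/b}$, where $a,b$ are positive integers, $a$ is odd and $2C<b/a<3C$. These parameters are dense in $J$. Given a large $n$, let $j$ be the largest odd integer with $jb\le n$, and put $w=ja$.

Since $jb>2Cw$, we can choose network (b) with exactly $g=jb$ gates. Also $2w>2(n-2b)/(3C)$, which is at least $\lceil Rn\rceil$ for large $n$. Now $\xi=1$, so the right side of (15) vanishes. Lemma 15 with $\Delta=0$ completes the proof. ∎

As in Section 3, a second parameter allows any speed of decay.

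**Corollary 17.** *For every $f:\mathbb N\to\mathbb R$ there are $t_1,t_2\in J$ such that $\mathcal E=\mathcal E_{t_1}\otimes\mathcal E_{t_2}$ is totally confusable and $\varepsilon_n(\mathcal E,R)\le2^{-f(n)}$ for all large $n$. The rate and the dimensions do not depend on $f$.*

**Proof.** The space $(S(t_1)\otimes S(t_2))^{\otimes n}$ is transitive at $t_1=t_2=0$. By Lemma 2, it is transitive outside the zero set of a nonzero polynomial $p_n$. By part 3 of Theorem 14, Lemma 4 applies to $e_n(t)=\varepsilon_n(\mathcal E_t,R)$ with $\delta_n=2^{-f(n)}$.

The resulting product channel is totally confusable by the computation in (16). For each $n$, code over the factor with the smaller error and discard the output of the other. ∎

## 6 Discussion

The non-additivity of the unstabilized divergence in [1] can be strengthened without limit. On four qubits, a sequence of finite divergences can exceed any prescribed function at every block length. Consequently, the value $d^{\rm reg}=\infty$ in the Stein's lemma of [1] covers two different situations: the Type-II error may eventually vanish, or it may stay positive and decay superexponentially. The same distinction appears in communication, where an infinite error exponent at positive rate does not imply the existence of any zero-error code.

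Two limitations should be noted. First, the effects rely on exact linear constraints on the Kraus operators. For example, mixing $\mathcal M$ with any amount of completely depolarizing noise restores (1). Second, the channels in Section 5 have very large dimension and a small guaranteed rate, and we have not optimized either.

For rational channels, our bounds do not match. Theorem 13 gives growth at least of order $n2^n$, while Proposition 12 permits $2^{2^{O(n)}}$. The fastest possible growth in this case remains open.
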